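\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal families for the confidence intervals method]{Density estimation by confidence intervals: optimal families of functions and the limits of the method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{Alq}, Alquier estimated a density from $N$ observations by projecting on confidence intervals for $m$ linear functionals, and reached the minimax rate up to a logarithmic factor. We determine how much a better choice of functionals and intervals can give. The density lives on $[0,1]$ and has a known bound, the functionals are fixed in advance, the projections preserve the total mass, and the intervals are combined by a union bound at level $\varepsilon\leq 1/N$. We first construct an explicit redundant family of at most $N$ functions for which Alquier's intervals and greedy algorithm reach the minimax rate with no logarithm, on Besov balls with $p\geq2$ or $s\geq 1/p$. We then find the best possible rate on these balls for every polynomial $m$ and every $\varepsilon\geq e^{-2\sqrt N}$; the lower bound covers all families and all valid intervals. Finally, on Sobolev balls of regularity $s\geq 2$ and for polynomially small $\varepsilon$, we show that the projection on the intersection of the confidence regions misses Pinsker's constant however large $m$ is. The best achievable ratio exceeds $6/5$, and it tends to $2$ as $s\to\infty$.
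\end{abstract}

\maketitle

\section{Introduction: the confidence intervals method}

Let $c\geq 2$ be known and let $\mathcal{P}$ be the set of probability densities on $[0,1]$ that are bounded by $c$. We observe $N\geq 4$ independent variables $X_1,\dots,X_N$ with density $f\in\mathcal{P}$. We write $P_f$ and $E_f$ for probability and expectation, and $\Pb u=\frac1N\sum_i u(X_i)$. The symbols $\|.\|$ and $\ip{.}{.}$ refer to $\mathcal{L}^2[0,1]$ or to a Euclidean space.

\begin{dfn}\label{system}
An $(m,\varepsilon)$-system consists of at most $m$ deterministic functions $u_k\in\mathcal{L}^2$ and of closed intervals $I_k\subset\R$, which are arbitrary measurable functions of the sample, such that
$$\sum_k\varepsilon_k\leq\varepsilon,\qquad\text{where}\qquad \varepsilon_k=\sup_{f\in\mathcal{P}}P_f\bigl(\ip{f}{u_k}\notin I_k\bigr).$$
Its confidence regions are $\CR_k=\{g\in\mathcal{L}^2:\int g=1,\ \ip{g}{u_k}\in I_k\}$.
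\end{dfn}

The method of \cite{Alq} uses the orthogonal projections $\Pi$ on these convex sets in two ways.
\begin{itemize}
\item The estimator $\hat f^{\cap}$ is the projection of the uniform density $1$ on $\bigcap_k\CR_k$.
\item An iterative estimator starts from $g_0=1$ and puts $g_{n+1}=\Pi_{\CR_{k(n)}}g_n$, the order and the stopping time being free to depend on the data. The greedy estimator $\hat f^{G}$ always chooses a farthest region, and stops after the first step of squared length at most $\kappa$, where $0<\kappa\leq 1/N$.
\end{itemize}
By convention $\Pi_\emptyset$ is the identity. We call all these estimators \emph{projection estimators}. Their appeal is that, with probability at least $1-\varepsilon$, no projection increases the loss. We use the known value $\int f=1$, as is done in subsection 4.4 of \cite{Alq}. A tilde denotes a last projection on the ball $\{g:\|g-1\|^2\leq c\}$. This ball contains $\mathcal{P}$, so
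$$\|\tilde f-f\|^2\leq\min(\|\hat f-f\|^2,4c).$$

With an orthonormal family, $m\leq N$ and $\varepsilon=N^{-2}$, theorems 3.1 and 3.2 of \cite{Alq} give the rate $(\log N/N)^{2s/(2s+1)}$ for densities of regularity $s$. One may expect the logarithm to be inherent in the method, since the union bound widens every interval by a factor of order $\sqrt{\log N}$. For intervals centred at $\Pb u_k$, the estimator $\hat f^\cap$ is a Lasso, and the oracle inequalities later proved for Lasso and Dantzig density estimators \cite{BTWB,BLR} have the same logarithm. Bertin, Le Pennec and Rivoirard \cite{BLR} also showed that, for the Haar basis, going below the critical constant in the threshold costs a power of $N$. Cai \cite{Cai08} proved that coordinatewise rules cannot be rate adaptive in the Gaussian sequence model. Juditsky and Nemirovski \cite{JN} optimize the functionals for a known class of signals, and obtain optimality up to logarithmic factors.

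The rate $N^{-2s/(2s+1)}$ is of course reached by other methods, such as model selection \cite{BM97} or, for $p\geq2$, block thresholding \cite{HKP,Cai99}. Our question is what one-dimensional confidence intervals can achieve, and how many of them are needed.

In section \ref{em} we construct a redundant family and prove an oracle inequality for $\tilde f^\cap$ and $\tilde f^G$.

In section \ref{rc} we deduce that the logarithm disappears with the same $m$, the same $\varepsilon$ and the same intervals as in \cite{Alq}. We also show that, at each polynomial size, no system gives a better rate than ours.

In section \ref{bc} we show that, for $\tilde f^\cap$ on Sobolev balls with $s\geq2$, the improvement cannot extend to the constant.

\section{Estimation with a redundant family}\label{em}

\subsection{Hypotheses and intervals}

Let $\{1\}\cup\{\psi_{j,i}:j\geq0,\ 1\leq i\leq 2^j\}$ be the orthonormal basis of $\mathcal{L}^2$ obtained by periodizing bounded, compactly supported wavelets, for example those of Haar or Daubechies. We need only two properties. There are a constant $M$ and a power of two $D$ such that $\|\psi_{j,i}\|_\infty\leq M2^{j/2}$, and such that $\psi_{j,i}\psi_{j,i'}=0$ almost everywhere when $i\neq i'$ and $i\equiv i' \pmod D$.

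We call each congruence class of a level a \emph{row}. So level $j$ has at most $D$ rows, each made of $\max(1,2^j/D)$ wavelets with disjoint supports. We put $\theta_{j,i}=\ip{f}{\psi_{j,i}}$ and $\theta_j=(\theta_{j,i})_i$.

For $0<\varepsilon<1$ and $\|u\|=1$, the interval of \cite{Alq} is
\begin{equation}\label{int}
\bigl[\Pb u-w(u),\Pb u+w(u)\bigr],\qquad w(u)^2=\frac{4\Lambda}{N}\bigl(\Pb u^2+c\bigr),\qquad\Lambda=1+\log\frac{2m}{\varepsilon}.
\end{equation}
Theorem 2.1 of \cite{Alq}, applied to a single function, states that it misses $\ip{f}{u}$ with probability at most $\varepsilon/m$, for every $f\in\mathcal{P}$. Any family of at most $m$ unit functions thus gives an $(m,\varepsilon)$-system.

\subsection{Clusters of wavelets}

Let $n$ and $h$ be powers of two. For $\ell\in\{1,2,4,\dots,h\}$ let us put $b_\ell=\ell\,2^{h/\ell}$, and let us cut $\{1,\dots,n\}$ into consecutive intervals of length $\min(n,b_\ell)$, called \emph{$\ell$-blocks}. The $b_\ell$ are nonincreasing powers of two, so every $2\ell$-block lies in an $\ell$-block.

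\begin{dfn}
For a nonempty set $A\subset\{1,\dots,n\}$, let $\ell(A)$ be the least power of two that is at least $|A|$. We say that $A$ is a cluster if $|A|\leq h$ and $A$ lies in an $\ell(A)$-block.
\end{dfn}

So a small cluster may be widely spread, while a large one must be tight. Singletons are clusters, and so are the nonempty subsets of a cluster. An $\ell$-block has at most $(2eb_\ell/\ell)^\ell\leq(4e)^h$ signed subsets of size at most $\ell$. The number of signed clusters is therefore at most $nh(4e)^h\leq n16^h$.

\begin{dfn}
For each level $j\geq0$ with $2^j\leq m/256$, let $h_j$ be the largest power of two not exceeding $\max\{1,\frac1{15}\log(m2^{-j})\}$. The family $\mathcal{D}_m$ consists of the functions
$$\frac1{\sqrt{|A|}}\sum_{i\in A}\pm\psi_i,$$
where $(\psi_1,\dots,\psi_n)$ is a row of such a level, $A$ is a cluster for the parameters $(n,h_j)$, and the signs are arbitrary.
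\end{dfn}

We have $16^{h_j}\leq(m2^{-j})^{1/2}$, so $|\mathcal{D}_m|\leq\sum_j(m2^j)^{1/2}\leq m$. Once the wavelets are chosen, the family depends only on $m$.

\subsection{An oracle inequality}

Let $J$ be the largest $j\geq0$ such that $2^j\leq m/256$ and $16M^22^j\Lambda\leq cN$, with $J=-1$ if there is none. For $0\leq j\leq J$ let us put
$$\sigma_j^2=\frac{c\Lambda}{N\mu(j)},\qquad\text{where}\qquad\mu(x)=\min\bigl\{x+1,\log(m2^{-x})\bigr\}.$$

\begin{thm}\label{oracle}
Let $\tilde f$ be $\tilde f^\cap$ or $\tilde f^G$, for the family $\mathcal{D}_m$ and the intervals \eqref{int}. There is a constant $C$, depending only on $D$, such that for any $f\in\mathcal{P}$:
\begin{multline*}
E_f\|\tilde f-f\|^2\leq C\sum_{j=0}^{J}\ \min_{S\subset\{1,\dots,2^j\}}\Biggl\{\sum_{i\notin S}\theta_{j,i}^2+\sigma_j^2|S|\log\frac{e2^j}{|S|}\Biggr\}
\\+\sum_{j>J}\|\theta_j\|^2+8c\varepsilon,
\end{multline*}
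the second term in the braces being $0$ for $S=\emptyset$.
\end{thm}

We postpone the proof to the next subsection. When $m=N$ and $\varepsilon=N^{-2}$, the quantity $\sigma_j^2$ is of order $1/N$ for $N^\delta\leq2^j\leq N^{1-\delta}$, with $\delta>0$ fixed. At these levels we get the penalty of complete variable selection \cite{BM01}, which is also achieved by SLOPE and by the Lasso with a data-driven threshold \cite{SC,BLT}. Here the threshold stays at its universal value, and the gain comes from the redundancy of the family.

The $h$-blocks are inspired by the blocks of logarithmic length in \cite{Cai99}. The longer blocks serve for sparse coefficients, hence for Besov spaces with $p<2$. The numerical constants are large, and we make no claim about practical sample sizes.

\subsection{Proof of the theorem}

We begin with two deterministic lemmas. For a vector $x$, we let $x_S$ denote its restriction to $S$.

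\begin{lemma}\label{sorted}
Let $x\in\R^n$ satisfy $\sum_{i\in A}|x_i|\leq\alpha\sqrt{|A|}$ for every cluster $A$. Let us put $H=\min\{h,\log_2(2n)\}$. Then, for a numerical constant $C$ and any $S$:
$$\|x_S\|^2\leq C\,\frac{\alpha^2}{H}\,|S|\log\frac{en}{|S|}.$$
\end{lemma}

\begin{proof}
An $\ell$-block contains fewer than $\ell$ indices with $|x_i|>\alpha/\sqrt\ell$, since $\ell$ of them would form a cluster violating the hypothesis. In all, there are fewer than $\max(\ell,n2^{-h/\ell})$ such indices.

Let $x^*_k$ be the $k$-th largest of the $|x_i|$, and let $y=H/\log_2(2n/k)$. By concavity, $k\log_2(2n/k)\geq\log_2(2n)$ for $1\leq k\leq n$, so $y\leq k$. If $y\geq1$, we take the power of two $\ell\in(y/2,y]$. Then $\ell\leq h$ and $\max(\ell,n2^{-h/\ell})\leq k$, so $(x_k^*)^2\leq\alpha^2/\ell\leq2\alpha^2/y$. If $y<1$, the bound $(x_k^*)^2\leq2\alpha^2/y$ follows from $x^*_k\leq\alpha$. It remains to sum over $k\leq|S|$.
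\end{proof}

Different rows span orthogonal spaces, so the projections act on each row separately. Let us fix a row $(\psi_1,\dots,\psi_n)$ and put
$$Y_i=\Pb\psi_i,\qquad W(A)=\Bigl(\sum_{i\in A}w(\psi_i)^2\Bigr)^{1/2}.$$
As the supports are disjoint, a function $u$ built on the cluster $A$ almost surely satisfies $w(u)=W(A)/\sqrt{|A|}$, whatever its signs. Let $\hat\theta$ be the vector of coefficients of the estimator in this row, and let $r=Y-\hat\theta$.

\begin{lemma}\label{structure}
For $\hat f^\cap$ and for $\hat f^G$ we have:
\begin{enumerate}
\item[(a)] $\sum_{i\in A}|r_i|\leq W(A)+2\sqrt{|A|/N}$ for every cluster $A$;
\item[(b)] $|r_i|\leq|Y_i|$ for every $i$;
\item[(c)] if $\hat\theta_i\neq0$, then $i$ belongs to a cluster $A$ such that
$$\sum_{i'\in B}|Y_{i'}|\geq W(A)-W(A\setminus B)\qquad\text{for all }B\subset A.$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $\hat f^\cap$, the vector $r$ is the projection of $Y$ on the set of all $x$ with $\sum_A|x_i|\leq W(A)$ for every cluster $A$. This gives (a). This set is stable under changing signs and decreasing absolute values, so $r_i$ lies between $0$ and $Y_i$, which gives (b). If $r_i\neq Y_i$, some cluster $A\ni i$ has $\sum_A|r_{i'}|=W(A)$, as otherwise $r_i$ could be moved towards $Y_i$. Subtracting the constraint for $A\setminus B$ and using (b), we get (c).

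For $\hat f^G$, all regions are within distance $N^{-1/2}$ before the last step, hence within $2N^{-1/2}$ after it. This gives (a). Let us now consider a nonzero step in our row. Let $r$ be the residual before this step, and put $V(A)=\sum_A|r_i|-W(A)$. The chosen cluster $A$ maximizes $V(A)/\sqrt{|A|}$, we have $V(A)>0$, and for $i\in A$ the step replaces $|r_i|$ by $\bigl||r_i|-V(A)/|A|\bigr|$. For $B\subset A$, maximality gives
$$V(A\setminus B)\leq V(A)\sqrt{1-|B|/|A|}\leq V(A)\Bigl(1-\frac{|B|}{2|A|}\Bigr),$$
that is,
$$\sum_{i\in B}|r_i|\geq W(A)-W(A\setminus B)+\frac{|B|\,V(A)}{2|A|}.$$
With $B=\{i\}$ we get $V(A)/|A|\leq2|r_i|$, so no $|r_i|$ increases. As $r=Y$ at the start, (b) follows by induction. The same inequality then gives (c), with $A$ the cluster of any step that changed coordinate $i$.
\end{proof}

We use Bernstein's inequality \cite{BLM} in the following form: if $|u|\leq b$ and $\int u^2f\leq v$, then for any $x>0$:
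\begin{equation}\label{bern}
P_f\Bigl(|\Pb u-\ip{f}{u}|>\sqrt{2vx/N}+\frac{2bx}{3N}\Bigr)\leq2e^{-x}.
\end{equation}

\begin{proof}[Proof of theorem \ref{oracle}]
Let us put $\sigma^2=c/N$ and $\tau^2=\sigma^2\Lambda$. A function $u\in\mathcal{D}_m$ of level at most $J$ has $\|u\|_\infty^2\leq cN/(16\Lambda)$ and $\int u^2f\leq c$. As $\sqrt2+\frac16<\frac85$, inequality \eqref{bern} gives
\begin{equation}\label{subg}
P_f\Bigl(|\Pb u-\ip{f}{u}|\geq\tfrac85\sigma\sqrt x\Bigr)\leq2e^{-x},\qquad0<x\leq\Lambda.
\end{equation}
Applied to $u^2$, it also gives $P_f(\Pb u^2>3c)\leq2e^{-\Lambda}$.

Let $\mathcal{E}$ be the event that $f$ lies in all the regions and that, for every $u$ of level at most $J$, we have $|\Pb u-\ip{f}{u}|\leq\frac85\tau$ and $\Pb u^2\leq3c$. Its complement has probability at most $2\varepsilon$, and contributes at most $8c\varepsilon$ to the risk. On $\mathcal{E}$ no projection increases the error in a row, so a level $j>J$ contributes at most $\|\theta_j\|^2$.

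Let us now work on $\mathcal{E}$, in a row of level $j\leq J$, with $h=h_j$. Let $\theta$ be the vector of true coefficients, $\xi=Y-\theta$ and $\Delta=\hat\theta-\theta=\xi-r$. For every cluster:
\begin{equation}\label{onE}
2\tau\sqrt{|A|}\leq W(A)\leq4\tau\sqrt{|A|},\qquad\sum_{i\in A}|\xi_i|\leq\tfrac85\tau\sqrt{|A|}.
\end{equation}
Let $S$ be a deterministic subset of the row. By lemma \ref{structure}(a), we may apply lemma \ref{sorted} to $\Delta$ with $\alpha=8\tau$. As $H\geq\mu(j)/C$, we obtain
\begin{equation}\label{onS}
\|\Delta_S\|^2\leq C\sigma_j^2|S|\log\frac{e2^j}{|S|}.
\end{equation}

We must now show that little noise enters the estimator outside $S$. By (b), $|\Delta_i|\leq2|\xi_i|+|\theta_i|$. So if $\hat\theta_i=0$ or $|\xi_i|\leq9|\theta_i|$, then $|\Delta_i|\leq19|\theta_i|$. Let $T$ be the set of the other indices. For $i\in T$ we have $|\Delta_i|\leq3|\xi_i|$.

Let $i\in T$, let $A$ be the cluster given by (c), and let $\ell=\ell(A)$. The choice $B=\{i\}$ gives
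$$\tfrac{10}{9}|\xi_i|\geq|Y_i|\geq\frac{w(\psi_i)^2}{2W(A)}\geq\frac{\tau}{2\sqrt\ell},\qquad\text{so}\qquad\xi_i^2\geq\frac{\tau^2}{5\ell}.$$
The choice $B=A\setminus S$, together with \eqref{onE}, gives
$$\sqrt{|A|}\,\|\theta_{A\setminus S}\|\geq\sum_{i'\in A\setminus S}|\theta_{i'}|\geq\tfrac25\tau\sqrt{|A|}-4\tau\sqrt{|A\cap S|}.$$
As $|A|>\ell/2$, the $\ell$-block $Q$ containing $A$ therefore satisfies
$$\frac{\|\theta_{Q\setminus S}\|^2}{\tau^2}+\frac{32|Q\cap S|}{\ell}\geq\frac2{25}.$$
Let $U_\ell$ be the union of the $\ell$-blocks with this property. This set is deterministic. Summing over the blocks and using $\ell\leq\Lambda$, we get
$$|U_\ell|\leq400\cdot2^{h/\ell}\bigl(|S|+\|\theta_{S^c}\|^2/\sigma^2\bigr).$$

Let us put $\zeta_i=\xi_i^2\mathbf{1}\{|\xi_i|\leq\frac85\tau\}$ and $x_\ell=\Lambda/(15\ell)$. We have shown that
$$\mathbf{1}_{\mathcal{E}}\|\Delta_T\|^2\leq9\sum_\ell\sum_{i\in U_\ell}\zeta_i\mathbf{1}\{\zeta_i\geq3\sigma^2x_\ell\}.$$
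By \eqref{subg}, $P_f(\zeta_i\geq3\sigma^2x)\leq2e^{-x}$ for all $x>0$. So each term of the double sum has expectation at most $6\sigma^2(1+x_\ell)e^{-x_\ell}$, and
$$E_f\bigl[\mathbf{1}_{\mathcal{E}}\|\Delta_T\|^2\bigr]\leq C\bigl(\sigma^2|S|+\|\theta_{S^c}\|^2\bigr)\sum_\ell2^{h/\ell}(1+x_\ell)e^{-x_\ell}.$$
If $h=1$, the last sum is at most $2$. Otherwise $h\leq\Lambda/15$, so $x_\ell\geq h/\ell$ and the sum is at most $\sum_{y\geq1}(1+y)(2/e)^y<\infty$.

As $\sigma\leq\sigma_j$, this and \eqref{onS} give the announced bound for one row. We conclude by adding the at most $D$ rows of each level, the function $k\mapsto k\log(e2^j/k)$ being increasing on $[0,2^j]$.
\end{proof}

\section{The best rates of convergence}\label{rc}

\subsection{Upper bound in Besov spaces}

Let us fix $L>0$, $a\geq1$, and a pair $(s,p)$ such that either $2\leq p\leq\infty$ and $s>0$, or $0<p<2$ and $s\geq1/p$. We put $s'=s-(1/p-1/2)_+$ and
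$$\mathcal{F}=\Bigl\{f\in\mathcal{P}:\ \|\theta_j\|_p\leq L2^{-j(s+1/2-1/p)}\text{ for all }j\geq0\Bigr\}.$$
For sufficiently regular wavelets, these are the densities of $\mathcal{P}$ in a ball of the periodic Besov space $B_{s,p,\infty}$. In this section we assume that
\begin{equation}\label{range}
1\leq m\leq N^a,\qquad e^{-2\sqrt N}\leq\varepsilon\leq1/N,
\end{equation}
and $C$ denotes constants depending only on $s,p,L,a,c,M,D$. Let us put
$$\nu=\frac{N}{\log(1/\varepsilon)},\qquad q=\log\Bigl(3+\frac{m}{\nu^{1/(2s+1)}}\Bigr),\qquad\rho=m^{-2s'}+(\nu q)^{-\frac{2s}{2s+1}}.$$

\begin{thm}\label{upper}
Under \eqref{range}, both estimators of theorem \ref{oracle} satisfy
$$\sup_{f\in\mathcal{F}}E_f\|\tilde f-f\|^2\leq C\rho.$$
\end{thm}

For the parameters used in \cite{Alq}, $\nu q$ is of order $N$. We thus get the minimax rate \cite{DJKP}, without knowing $s$, $p$ or $L$.

\begin{cor}
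For $m=N$ and $\varepsilon=N^{-2}$, both estimators satisfy
$$\sup_{f\in\mathcal{F}}E_f\|\tilde f-f\|^2\leq CN^{-\frac{2s}{2s+1}}.$$
\end{cor}

\subsection{A lower bound for all systems}

\begin{thm}\label{lower}
Under \eqref{range}, let us consider any $(m,\varepsilon)$-system.
\begin{enumerate}
\item[(i)] There is an $f\in\mathcal{F}$ such that
$$\|f-1\|^2\geq\frac1C(\nu q)^{-\frac{2s}{2s+1}}\qquad\text{and}\qquad P_f\Bigl(1\in\bigcap_k\CR_k\Bigr)\geq1-\varepsilon^{1/4}.$$
\item[(ii)] Any projection estimator $\hat f$ satisfies $\sup_{f\in\mathcal{F}}E_f\|\hat f-f\|^2\geq\rho/C$, and so does $\tilde f$.
\item[(iii)] If the $u_k$ are orthonormal, have integral zero and are bounded by $\sqrt\nu$, then (i) and (ii) hold with $q$ replaced by $1$.
\end{enumerate}
\end{thm}

So $\rho$ is the exact order of the best risk, and $\mathcal{D}_m$ is optimal even against systems designed with the knowledge of $s$, $p$ and $L$. Sharper intervals, such as those of theorem 4.1 in \cite{Alq}, cannot improve this order. Neither can a weighted union bound or another order of projection. Part (iii) shows that a large family is not enough: the gain requires redundancy.

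For example, let us take $\varepsilon=N^{-2}$ and $m\leq N^a$. When $p\geq2$, the minimax rate is attainable if and only if $m\geq N^{1/(2s+1)+\delta}$ for some $\delta>0$ and all large $N$. When $p<2$, it is attainable if and only if $m$ is at least of order $N^{s/(s'(2s+1))}$. Note that the data-dependent families of subsection 4.2 in \cite{Alq} fall outside definition \ref{system}.

\subsection{Proof of the theorems}

Let us put $d=(\nu q)^{1/(2s+1)}\geq1$. Note that $\sqrt N/2\leq\nu\leq N$ and $1\leq q\leq C\log(2\nu)$.

\begin{proof}[Proof of theorem \ref{upper}]
By H\"older's inequality we may assume that $p\leq2$. We have $\Lambda\leq C\log(1/\varepsilon)$, hence $2^{J+1}\geq\min(m,\nu)/C$. As $\|\theta_j\|\leq L2^{-js'}$, the last two terms in theorem \ref{oracle} are at most $C(m^{-2s'}+\nu^{-2s'}+\nu^{-1})$. This is at most $C\rho$, because $2s'$ and $1$ both exceed $2s/(2s+1)$.

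Let $j_*=\log_2d$. We have $j_*+1\geq q/C$. We also have $e^q\leq3+qm/d$, which implies $\max\{1,\log(m/d)\}\geq q/5$. So $\max\{1,\mu(j_*)\}\geq q/C$. The function $\mu$ is $1$-Lipschitz and $\mu(j)\geq1$ for $0\leq j\leq J$, so
$$\sigma_j^2\leq C\bigl(1+|j-j_*|\bigr)d^{-2s-1}.$$

For $j\leq j_*$ we take the whole level as $S$. These levels contribute at most $Cd^{-2s}$ in total.

For $j=j_*+t$ with $t>0$, we take the $k=\lfloor d2^{-\gamma t}\rfloor$ coefficients of largest absolute value, where $\gamma>0$ satisfies $\gamma(2/p-1)\leq s'$. Every other coefficient has absolute value at most $\|\theta_j\|_p(k+1)^{-1/p}$, so
$$\sum_{i\notin S}\theta_{j,i}^2\leq\|\theta_j\|_p^2(k+1)^{1-2/p}\leq L^2d^{-2s}2^{-s't}.$$
Moreover $\sigma_j^2k\log(e2^j/k)\leq Cd^{-2s}(1+t)^22^{-\gamma t}$. Both bounds sum over the levels to at most $Cd^{-2s}\leq C\rho$.
\end{proof}

The lower bound needs two lemmas. The first is a version of the partial colouring principle of Spencer \cite{Spe}, and its proof follows the Gaussian method of Gluskin \cite{Glu}.

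\begin{lemma}\label{gluskin}
Let $v_k\in\R^n$ be finitely many vectors with $\|v_k\|\leq1$ and $\sum_k\|v_k\|^2\leq Rn$. There is an $x\in[-2,2]^n$ such that $\|x\|^2\geq n/4$ and $\ip{x}{v_k}^2\leq2\log(3+20R)$ for all $k$.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector and let $y=\log(3+20R)\geq1$. The event $\ip{G}{v_k}^2>2y$ has probability at most $\exp(-y/\|v_k\|^2)\leq\|v_k\|^2e^{-y}\leq1/3$. \v{S}id\'ak's inequality \cite{Sid} states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $G$ lies in $[-2,2]^n$ and satisfies all the constraints with probability at least
$$e^{-0.05n}\exp(-2Rne^{-y})\geq e^{-0.15n}.$$
By Chernoff's bound, $\|G\|^2\leq n/4$ has probability at most $(e^{3/4}/4)^{n/2}\leq e^{-0.3n}$, which is smaller.
\end{proof}

The second lemma allows us to handle unbounded functions $u_k$. Let us put
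$$\mathcal{C}=\Bigl\{z\in\mathcal{L}^2:\int z=0,\ \|z\|_\infty\leq1/4\Bigr\}.$$

\begin{lemma}\label{perturb}
For any $u\in\mathcal{L}^2$ and $t>0$ there is a function $v$ with $\|v\|\leq1$ and the following property. If $g\in\mathcal{C}$ and $|\ip{g}{v}|<t$, then some $z\in\mathcal{C}$ satisfies $\|z\|\leq t$ and $\ip{z}{u}=\ip{g}{u}$. If $\|u\|=1$ and $tu\in\mathcal{C}$, we can take $v=u$.
\end{lemma}

\begin{proof}
Let $z^*$ maximize $\ip{z}{u}$ on the weakly compact set $\{z\in\mathcal{C}:\|z\|\leq t\}$, and let $v=z^*/t$. Let $g$ be as in the statement. For small $\delta>0$, the two functions $(1-\delta)z^*\pm\delta g$ belong to this set. This is clear if $\|z^*\|<t$, and it follows from $|\ip{g}{z^*}|<t^2$ if $\|z^*\|=t$. So $|\ip{g}{u}|\leq\ip{z^*}{u}$, and we can take $z=\alpha z^*$ for some $|\alpha|\leq1$. In the last case of the statement, $z^*=tu$.
\end{proof}

\begin{proof}[Proof of theorem \ref{lower}]
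Let $t=t_0/\sqrt\nu$, where $t_0\in(0,1/4]$ will depend only on $a$. Let $v_k$ be given by lemma \ref{perturb} for $u_k$. We choose the level $j$ with $d\leq n=2^j<2d$, and apply lemma \ref{gluskin} to the vectors $(\ip{v_k}{\psi_{j,i}})_i$ with $R=m/n$. Note that $\log(3+20R)\leq4q$. With the resulting $x$, let us put
$$g=\eta\,n^{-s-1/2}\sum_{i=1}^nx_i\psi_{j,i},\qquad f=1+g,$$
where $\eta=\min\{L/2,1/(8DM),t_0/3\}$. Then $g\in\mathcal{C}$, $f\in\mathcal{F}$ and $\|g\|^2\geq\eta^2n^{-2s}/4$. Moreover,
$$|\ip{g}{v_k}|\leq\eta\,d^{-s-1/2}\sqrt{8q}=\eta\sqrt{8/\nu}<t.$$
So for each $k$ there is a $z_k\in\mathcal{C}$ with $\|z_k\|\leq t$ such that $f_k=f-z_k$ satisfies $\ip{f_k}{u_k}=\ip{1}{u_k}$. This $f_k$ is a density with values in $[1/2,3/2]$, so $P_{f_k}(1\notin\CR_k)\leq\varepsilon_k$.

We now go from $f_k$ to $f$. Let $\beta=2(a+1)$. As $|z_k/f_k|\leq1/2$ and $\int z_k=0$, Taylor's formula gives $\int(f/f_k)^\beta f_k\leq1+C_\beta t^2$. We choose $t_0$ so that $C_\beta t_0^2\leq1/4$. By H\"older's inequality,
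$$P_f(1\notin\CR_k)\leq\varepsilon_k^{1-1/\beta}\exp(C_\beta Nt^2)\leq\varepsilon_k^{1-1/\beta}\varepsilon^{-1/4}.$$
As $m\leq\varepsilon^{-a}$, we have $\sum_k\varepsilon_k^{1-1/\beta}\leq m^{1/\beta}\varepsilon^{1-1/\beta}\leq\varepsilon^{1/2}$. This proves (i).

On the event in (i), every projection estimator equals $1$. This gives the second term of $\rho$ in (ii). For the first term, note that $\hat f$ and $\tilde f$ always lie in the space $V$ spanned by $1$ and the $u_k$. Let us take the level with $2(m+1)\leq n=2^j<4(m+1)$. Then
$$\sum_{i=1}^n\operatorname{dist}^2(\psi_{j,i},V)\geq n-\dim V\geq n/2.$$
If $p\geq2$, averaging over the signs shows that one of the densities $1+\eta n^{-s-1/2}\sum_i\pm\psi_{j,i}$ is at squared distance at least $\eta^2n^{-2s'}/2$ from $V$. If $p<2$, the same is true of one of the functions $1+\eta n^{-s'}\psi_{j,i}$, which lie in $\mathcal{P}$ because $s'\geq1/2$. In both cases the density belongs to $\mathcal{F}$, and (ii) follows.

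In case (iii) we can take $v_k=u_k$, and Bessel's inequality allows $R=1$. The same proof then applies with $q=1$.
\end{proof}

\section{Limits on the constant}\label{bc}

\subsection{Pinsker's bound and the factor two}

Let us put $\varphi_{2l-1}(x)=\sqrt2\cos2\pi lx$ and $\varphi_{2l}(x)=\sqrt2\sin2\pi lx$ for $l\geq1$, and let us consider the Sobolev class
$$\mathcal{W}=\Bigl\{f\in\mathcal{P}:\sum_{i\geq1}\bigl(2\pi\lceil i/2\rceil\bigr)^{2s}\ip{f}{\varphi_i}^2\leq L^2\Bigr\}.$$
The benchmark is Pinsker's bound, which is the asymptotic minimax risk for Sobolev densities (Efromovich and Pinsker \cite{EP}):
$$\mathcal{R}^*_N=\bigl((2s+1)L^2\bigr)^{\frac1{2s+1}}\Bigl(\frac{s}{\pi(s+1)N}\Bigr)^{\frac{2s}{2s+1}}.$$

\begin{thm}\label{constant}
Let $s\geq2$, $L>0$, $a\geq1$ and $\varepsilon=N^{-a}$. Let $\mathcal{R}_N$ be the infimum of $\sup_{f\in\mathcal{W}}E_f\|\tilde f^\cap-f\|^2$ over all integers $m$ and all $(m,\varepsilon)$-systems. Then
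$$\Gamma_-(s)\leq\liminf_{N\to\infty}\frac{\mathcal{R}_N}{\mathcal{R}_N^*}\leq\limsup_{N\to\infty}\frac{\mathcal{R}_N}{\mathcal{R}_N^*}\leq\Gamma_+(s),$$
where
\begin{align*}
\Gamma_-(s)&=\Bigl(1+\frac1s\Bigr)^{\frac{2s}{2s+1}}\ \sup_{t>0}\ 2\Bigl(1-\frac1{\sqrt{1+t}}\Bigr)t^{-\frac1{2s+1}},\\
\Gamma_+(s)&=\Bigl[\Bigl(1+\frac1s\Bigr)\Bigl(2+\frac1s\Bigr)\Bigr]^{\frac{2s}{2s+1}}.
\end{align*}
\end{thm}

The choice $t=8$ gives $\Gamma_-(s)\geq\frac43(81/128)^{1/5}>6/5$ for all $s\geq2$. Both bounds tend to $2$ as $s\to\infty$. We do not determine the exact ratio for finite $s$, and the theorem makes no claim about iterative estimators.

The idea of the lower bound is that no valid interval is likely to exclude a certain multiple of the vector of empirical coefficients. This multiple is shorter than the Bayes estimator, and the projection is no longer than it.

\subsection{Proof of the theorem}

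\begin{proof}[Proof of the lower bound]
Let us fix $t>0$ and $\delta\in(0,1)$, and put
$$\lambda=1-\frac1{\sqrt{1+t}},\qquad b=\frac t{1+t}=2\lambda-\lambda^2,$$
$$n=\Bigl\lfloor(1-\delta)\Bigl(\frac{(2s+1)L^2N}{t\pi^{2s}}\Bigr)^{\frac1{2s+1}}\Bigr\rfloor.$$
As $s\geq2$, we have $n^2=o(\sqrt N)$. All the estimates below hold for large $N$, uniformly over the systems.

For $\vartheta\in\R^n$ let $f_\vartheta=1+N^{-1/2}\sum_{i\leq n}\vartheta_i\varphi_i$. When $\|\vartheta\|^2=O(n)$ we have $\|f_\vartheta-1\|_\infty=O(n/\sqrt N)$, so $f_\vartheta\in\mathcal{P}$. Let $\gamma=\mathcal{N}(0,tI_n)$ and
$$\Theta=\{\vartheta:\|\vartheta\|^2\leq2tn,\ f_\vartheta\in\mathcal{W}\}.$$
Under $\gamma$, the sum defining $\mathcal{W}$ has a mean tending to $(1-\delta)^{2s+1}L^2$ and a variance $O(1/n)$, so $\gamma(\Theta)\to1$. Let $Q$ be the joint law of $\vartheta\sim\gamma(.|\Theta)$ and of a sample from $f_\vartheta$.

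\emph{Step 1: comparison with a Gaussian model.} Let us put $Z=\sqrt N(\Pb\varphi_i)_{i\leq n}$, $\hat\Sigma=(\Pb\varphi_i\varphi_{i'})_{i,i'\leq n}$ and
$$\mathcal{G}=\bigl\{\|Z\|^2\leq Kn,\ \|\hat\Sigma-I_n\|_{\mathrm{op}}\leq Kn/\sqrt N\bigr\}.$$
Under $f_\vartheta$ with $\vartheta\in\Theta$, we have $E\|Z\|^2=O(n)$ and $\|E\hat\Sigma-I_n\|_{\mathrm{op}}\leq\|f_\vartheta-1\|_\infty$, and each entry of $\hat\Sigma$ has variance at most $4/N$. By Markov's inequality, we can fix $K$ so that $Q(\mathcal{G})\geq1-\delta$.

On $\mathcal{G}$, and uniformly for $\|\vartheta\|^2=O(n)$, a second order expansion of the logarithm gives
\begin{equation}\label{lan}
\log\frac{dP_{f_\vartheta}}{dP_1}=\ip{\vartheta}{Z}-\frac{\|\vartheta\|^2}2+O\Bigl(\frac{n^2}{\sqrt N}\Bigr),
\end{equation}
where $P_1$ is the law of a uniform sample. Moreover,
$$e^{\ip{\vartheta}{Z}-\|\vartheta\|^2/2}\,\gamma(d\vartheta)=\mathcal{M}(Z)\,\gamma_Z(d\vartheta),$$
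with $\mathcal{M}(Z)=(1+t)^{-n/2}e^{b\|Z\|^2/2}$ and $\gamma_Z=\mathcal{N}(bZ,bI_n)$. So on $\mathcal{G}$:
\begin{equation}\label{dom}
dQ\leq2\mathcal{M}(Z)\,d\gamma_Z\,dP_1.
\end{equation}
On $\mathcal{G}$, the ball $\|\vartheta\|^2\leq2(K+1)n$ has $\gamma_Z$-measure at least $1/2$. Integrating the likelihood ratio against $\gamma$ over this ball, we get $E_1[\mathcal{M}(Z)\mathbf{1}_{\mathcal{G}}]\leq3$.

\emph{Step 2: $f_{\lambda Z}$ lies in all the regions.} We claim that, for each $k$:
\begin{equation}\label{claim}
Q\bigl(\mathcal{G},\ f_{\lambda Z}\notin\CR_k\bigr)\leq Cn\varepsilon_k,
\end{equation}
with $C$ depending only on $K$. If the vector $(\ip{u_k}{\varphi_i})_{i\leq n}$ is zero, then $\ip{f_{\lambda Z}}{u_k}=\ip{f_\vartheta}{u_k}$ and the claim is clear. Otherwise let $\omega$ be the unit vector in its direction, and let $z=\ip{Z}{\omega}$. There is an affine image $I'$ of $I_k$ such that $f_\vartheta\in\CR_k$ if and only if $\ip{\vartheta}{\omega}\in I'$.

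For $|y|\leq\sqrt{Kn}+1$, let us define the subprobability measure
$$Q_y=\int_{\|\vartheta'\|^2\leq2(K+1)n}P_{f_{y\omega+\vartheta'}}\,\gamma'(d\vartheta'),$$
where $\gamma'$ is the centred Gaussian law with covariance $tI$ on $\omega^\perp$. As the interval is valid, $Q_y(y\notin I')\leq\varepsilon_k$. The computation of step 1, carried out in $\omega^\perp$, shows that on $\mathcal{G}$:
$$\frac{dQ_y}{dP_1}\geq\frac13\,e^{yz-y^2/2}\,e^{-bz^2/2}\mathcal{M}(Z).$$
By \eqref{dom}, the law of the sample under $Q$ has on $\mathcal{G}$ a density with respect to $Q_y$ that is at most
$$6\exp\Bigl(\frac{(z-y)^2-(z-\lambda z)^2}2\Bigr).$$
The exponent vanishes at $y=\lambda z$, which is the reason for the choice of $\lambda$. When $|y-\lambda z|\leq n^{-1/2}$, it is at most $\sqrt K+1$.

Now $I'$ is an interval. If it misses $\lambda z$, it also misses one of the neighbours $y$ of $\lambda z$ in the grid $n^{-1/2}\mathbb{Z}$. Summing over the $O(n)$ possible values of $y$, we obtain \eqref{claim}.

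As $n\varepsilon\to0$, with $Q$-probability at least $1-\delta-o(1)$ the event $\mathcal{G}$ holds and $f_{\lambda Z}\in\bigcap_k\CR_k$. The vector $T=\sqrt N(\ip{\tilde f^\cap}{\varphi_i})_{i\leq n}$ then satisfies
$$\|T\|\leq\sqrt N\|\hat f^\cap-1\|\leq\lambda\|Z\|.$$

\emph{Step 3: the loss.} Let us fix a sample in $\mathcal{G}$ and a vector $v$ with $\|v\|\leq\|Z\|$. Under $\gamma_Z$, the variable $\|\vartheta-v\|^2$ has mean $\|bZ-v\|^2+bn$ and variance $O(n)$. It is therefore within $n^{2/3}$ of its mean, except with probability $O(n^{-1/3})$. By \eqref{dom} and the bound $E_1[\mathcal{M}(Z)\mathbf{1}_{\mathcal{G}}]\leq3$, the exceptional part of $\mathcal{G}$ also has $Q$-probability $o(1)$, even when $v$ depends on the sample.

We first take $v=0$. As $\|\vartheta\|^2/n\to t$ in $Q$-probability, we get $\|Z\|^2=(1+t+o(1))n$. We then take $v=T$ on the event of step 2. As $b-\lambda=\lambda/\sqrt{1+t}$, with probability at least $1-\delta-o(1)$:
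$$\|\vartheta-T\|^2\geq(b-\lambda)^2\|Z\|^2+bn-o(n)=(\lambda^2+b)n-o(n)=2\lambda n-o(n).$$
So $\mathcal{R}_N\geq(1-\delta-o(1))\,2\lambda n/N$. We divide by $\mathcal{R}^*_N$, let $N\to\infty$ and then $\delta\to0$, and take the supremum over $t$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let us fix $\delta\in(0,1/4)$. We take an even $n\sim(sL^2\pi^{-2s}N)^{1/(2s+1)}$, so that $\sum_{i\leq n}\varphi_i^2=n$, and we take $m=\lceil\exp(\log^2N)\rceil$. We claim that, for large $N$, there are unit vectors $\omega_1,\dots,\omega_m\in\R^n$ such that, with $u_k=\sum_i\omega_{k,i}\varphi_i$:
\begin{align}
\max_k\ip{\omega_k}{x}&\geq(1-2\delta)\sqrt{\frac{2\log m}n}\,\|x\|&&\text{for all }x\in\R^n,\label{cover}\\
\int u_k^2f&\leq1+\delta&&\text{for all $k$ and all }f\in\mathcal{W}.\label{var}
\end{align}

Let us draw the $\omega_k$ independently and uniformly. Writing $\omega_k$ as a normalized Gaussian vector, we see that for a unit vector $x$, the event $\ip{\omega_k}{x}\geq y/\sqrt n$ has probability at least $e^{-(1+o(1))y^2/2}$ when $y\to\infty$ and $y^2=o(n)$. For $y=(1-\delta)\sqrt{2\log m}$ this is at least $m^{\delta-1}$. Using a $1/n$-net of the sphere, we find that \eqref{cover} fails with probability at most $(3n)^n\exp(-m^\delta)$, which tends to $0$.

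For a fixed $f$, the quantity $\int u_k^2f$ is a $2c$-Lipschitz function of $\omega_k$ with mean $1$. By concentration on the sphere \cite{Led}, it exceeds $1+\delta/2$ with probability at most $2e^{-c'n}$, where $c'>0$ depends only on $c$ and $\delta$. As $\log m=o(n)$ and $\mathcal{W}$ has a finite $\delta/2$-net for the supremum norm, \eqref{var} also holds with probability tending to $1$. This proves the claim.

Let us put $w^2=2(1+4\delta)\log(2m/\varepsilon)/N$ and
$$I_k=[\Pb u_k-w,\Pb u_k+w]\quad\text{if }\Pb u_k^2\leq1+2\delta,\qquad I_k=\R\quad\text{otherwise}.$$
We have $u_k^2\leq n$ and $n\log(2m/\varepsilon)=o(N)$. So for large $N$ and all $f\in\mathcal{P}$, inequality \eqref{bern} gives
$$P_f\Bigl(\Bigl|\Pb u_k^2-\int u_k^2f\Bigr|>\delta\Bigr)\leq\frac\varepsilon m.$$
This bounds the error probability of $I_k$ when $\int u_k^2f>1+3\delta$. In the other case, \eqref{bern} applied to $u_k$ gives the same bound. So we have an $(m,\varepsilon)$-system.

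Let $f\in\mathcal{W}$. By \eqref{var}, all the intervals are bounded with probability at least $1-\varepsilon$. Let $\theta$ and $\theta+\xi$ be the vectors of the first $n$ true and empirical coefficients. On this event, the error of $\hat f^\cap$ on these coefficients is $\xi-\Pi_{\mathcal{K}}(\theta+\xi)$, where
$$\mathcal{K}=\{x\in\R^n:|\ip{\omega_k}{x}|\leq w\text{ for all }k\}.$$
This set is deterministic, and by \eqref{cover} its points have squared norm at most $(1+O(\delta))n/N$. A projection on a convex set is monotone and $E_f\xi=0$, so
$$E_f\ip{\xi}{\Pi_{\mathcal{K}}(\theta+\xi)}=E_f\ip{\xi}{\Pi_{\mathcal{K}}(\theta+\xi)-\Pi_{\mathcal{K}}\theta}\geq0.$$
As $E_f\|\xi\|^2\leq n/N$, we obtain
$$E_f\|\tilde f^\cap-f\|^2\leq\bigl(2+O(\delta)\bigr)\frac nN+\frac{L^2}{(\pi n)^{2s}}+4c\varepsilon=\Bigl(2+\frac1s+O(\delta)+o(1)\Bigr)\frac nN.$$
Dividing by $\mathcal{R}_N^*$, and letting $N\to\infty$ and then $\delta\to0$, gives $\Gamma_+(s)$.
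\end{proof}

\begin{thebibliography}{99}

\bibitem{Alq} P. Alquier, Density estimation with quadratic loss: a confidence intervals method, \emph{ESAIM Probab. Stat.} 12 (2008). Numbers refer to the arXiv version of March 2006.

\bibitem{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, \emph{Ann. Statist.} 46 (2018).

\bibitem{BLR} K. Bertin, E. Le Pennec and V. Rivoirard, Adaptive Dantzig density estimation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011).

\bibitem{BM97} L. Birg\'e and P. Massart, From model selection to adaptive estimation, in \emph{Festschrift for Lucien Le Cam}, Springer, 1997.

\bibitem{BM01} L. Birg\'e and P. Massart, Gaussian model selection, \emph{J. Eur. Math. Soc.} 3 (2001).

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

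\bibitem{BTWB} F. Bunea, A. B. Tsybakov, M. H. Wegkamp and A. Barbu, SPADES and mixture models, \emph{Ann. Statist.} 38 (2010).

\bibitem{Cai99} T. T. Cai, Adaptive wavelet estimation: a block thresholding and oracle inequality approach, \emph{Ann. Statist.} 27 (1999).

\bibitem{Cai08} T. T. Cai, On information pooling, adaptability and superefficiency in nonparametric function estimation, \emph{J. Multivariate Anal.} 99 (2008).

\bibitem{DJKP} D. L. Donoho, I. M. Johnstone, G. Kerkyacharian and D. Picard, Density estimation by wavelet thresholding, \emph{Ann. Statist.} 24 (1996).

\bibitem{EP} S. Yu. Efromovich and M. S. Pinsker, Estimation of square-integrable probability density of a random variable, \emph{Problems Inform. Transmission} 18 (1982).

\bibitem{Glu} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, \emph{Math. USSR Sb.} 64 (1989).

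\bibitem{HKP} P. Hall, G. Kerkyacharian and D. Picard, Block threshold rules for curve estimation using kernel and wavelet methods, \emph{Ann. Statist.} 26 (1998).

\bibitem{JN} A. Juditsky and A. Nemirovski, On polyhedral estimation of signals via indirect observations, \emph{Electron. J. Stat.} 14 (2020).

\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.

\bibitem{Sid} Z. \v{S}id\'ak, Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} 62 (1967).

\bibitem{Spe} J. Spencer, Six standard deviations suffice, \emph{Trans. Amer. Math. Soc.} 289 (1985).

\bibitem{SC} W. Su and E. Cand\`es, SLOPE is adaptive to unknown sparsity and asymptotically minimax, \emph{Ann. Statist.} 44 (2016).

\end{thebibliography}

\end{document}
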